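\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccal}{\mathcal{C}}
\DeclareMathOperator{\gi}{gi}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Smooth Functions in Uniformly Convex Metric Spaces: Blind Directions and Lipschitz Riemannian Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which metric spaces have enough functions with Lipschitz gradient along geodesics. In a boundedly compact, uniformly convex space with extendable geodesics, every direction at a point is a descent direction for some such function if and only if such functions provide coordinates there. In CAT$(\kappa)$ spaces this happens exactly where the distance comes from a Lipschitz Riemannian tensor. The result rests on a metric characterization of Lipschitz Riemannian manifolds that involves no curvature bound. We also show that, on a geodesically complete Hadamard space with a geometric group action, all convex functions of this class factor through a single Riemannian factor.
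\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 53C23, 90C48. Secondary 53B20, 53B40, 20F67.}

\section{Introduction}
Let $(G,d)$ be a uniformly convex metric space and consider the problem
$$
\mathop{\mathrm{minimize}}_{x\in G}\ f(x).
$$
Luke, Pinta and Yan \cite{LPY} analyze explicit descent methods for this problem when $f$ has a Lipschitz gradient along geodesics. We call such functions {\em smooth}. They note that the class is rich on manifolds, whereas on a tripod every smooth function is critical at the branch point \cite[Section 5.2]{LPY}. We ask the converse question: {\em if a space has enough smooth objectives, must it be a manifold, and how regular is its metric?}

The known recognition theorems for Riemannian and Finsler manifolds start from distance functions. Two-sided curvature bounds and extendable geodesics give a $C^{1,1}$ atlas with a Lipschitz metric tensor \cite[Theorem 13.2]{BN}; see also \cite{Pla}. An upper bound alone gives a weaker structure on a regular part \cite{LN}. For Busemann G-spaces, where geodesics do not branch, Pogorelov obtained a Lipschitz Finsler structure when squared distances are both semiconvex and semiconcave (see \cite[Section 1.2]{FG}). Fujioka and Gu \cite{FG} recently treated one-sided conditions, obtaining $C^1$ or $C^{1,1/2}$ atlases and continuous or $1/2$-H\"older Finsler metrics. The result closest to our question is that of Hitzelberger and Lytchak \cite{HL}, who characterize the spaces on which {\em affine} functions separate points.

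Our main contribution is a necessary and sufficient condition, which allows geodesics to branch and assumes nothing about distance functions. Theorem \ref{th:1} shows that three properties of smooth functions characterize Lipschitz Riemannian manifolds among all locally compact length spaces. Its analytic core, Theorem \ref{th:acc}, states that a continuous Riemannian tensor whose geodesics have bounded acceleration is Lipschitz. This is a converse to a theorem of Lytchak and Yaman \cite{LY}, and it appears to be new. Theorem \ref{th:2} shows that the obstruction seen on the tripod occurs, in some direction, at every point without a smooth chart. Theorem \ref{th:3} shows that on a periodic space a {\em single} smooth convex objective can force a manifold structure.

\subsection{Smooth functions on length spaces}
Throughout, $(G,d)$ is a locally compact length space with more than one point, and $B_r(x)$ is the closed ball. A geodesic is a shortest path, parametrized by arc length unless stated otherwise. Points close to $x$ are joined by geodesics, and these stay close to $x$. We write $G_x^\circ$ for the set of nontrivial geodesics starting at $x$, and call them {\em directions}.

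The space is {\em $p$-uniformly convex}, with $p>1$ and constant $c>0$, if it is uniquely geodesic and
\begin{equation}\label{eq:uc}
d(x_t,y)^p\le(1-t)d(x_0,y)^p+t\,d(x_1,y)^p-\tfrac c2t(1-t)d(x_0,x_1)^p
\end{equation}
for all $x_0,x_1,y$, where $x_t$ is the point at fraction $t\in[0,1]$ of the geodesic from $x_0$ to $x_1$. Hadamard spaces are the complete spaces with $p=c=2$. Balls of small radius $r$ in CAT$(\kappa)$ spaces satisfy \eqref{eq:uc} with $p=2$, and $c\to2$ as $r\to0$ \cite{Oht}. As in \cite{LPY}, the {\em geodesic interior} $\gi(U)$ is the set of $x\in U$ such that the geodesic from any $y\in U\setminus\{x\}$ to $x$ can be prolonged beyond $x$.

\begin{definition}[smooth functions and steepness]
A function $f$ on an open subset of $G$ is {\em smooth} if it is locally Lipschitz and every point has a neighborhood and a constant $L$ such that $f\circ\gamma$ has an $L$-Lipschitz derivative for all geodesics $\gamma$ in that neighborhood. Its normalized directional derivative and its {\em steepness} are
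$$
Df(x)[\gamma]:=(f\circ\gamma)'(0),\qquad |D|f(x):=\sup_{\gamma\in G_x^\circ}\bigl|Df(x)[\gamma]\bigr|.
$$
A map into $\R^k$ is smooth if its components are.
\end{definition}

This is the local form of the condition in \cite[Section 3.2]{LPY}. There $f$ is only assumed continuous, which makes no difference when geodesics extend (see Section \ref{s:int}).

\begin{definition}[blind directions, rank and regular points]
A direction $\gamma\in G_x^\circ$ is {\em blind} if $Df(x)[\gamma]=0$ for every $f$ that is smooth near $x$. The {\em rank} $\rk(x)$ is the dimension of the vector space formed by the differentials $Df(x)[\,\cdot\,]$ of these functions. A {\em smooth chart} is a smooth bi-Lipschitz map from an open subset of $G$ onto an open subset of some $\R^n$. A point is {\em regular} if it lies in the domain of a smooth chart.
\end{definition}

A blind direction is thus a descent direction for no smooth objective. We say that $G$ is {\em Lipschitz Riemannian near $x$} if a neighborhood of $x$ can be identified with an open subset of $\R^n$ so that, near $x$, $d$ is the length distance of a Riemannian tensor with Lipschitz coefficients.

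\subsection{Overview and main results}
\begin{theorem}[characterization of Lipschitz Riemannian manifolds]\label{th:1}
Let $U$ be an open subset of a locally compact length space $G$. Consider the following conditions, required for all $x\in U$ and all $f,h$ smooth near $x$:
\begin{enumerate}[(a)]
\item some neighborhood of $x$ has a smooth bi-Lipschitz embedding into a Euclidean space;
\item the steepest descent identity holds:
\begin{equation}\label{eq:sd}
\inf_{\gamma\in G_x^\circ}Df(x)[\gamma]=-|D|f(x);
\end{equation}
\item $|D|(f+h)(x)^2+|D|(f-h)(x)^2=2|D|f(x)^2+2|D|h(x)^2$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[(i)]
\item Conditions (a) and (b) hold if and only if every point of $U$ is regular. In that case the smooth charts form a $C^{1,1}$ atlas, the smooth functions are the locally $C^{1,1}$ functions, and $d$ is locally the distance of a Finsler metric that is $1/2$-H\"older in the base point.
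\item Conditions (a), (b) and (c) hold if and only if $G$ is Lipschitz Riemannian near every point of $U$.
\end{enumerate}
\end{theorem}

Identity \eqref{eq:sd} is the one behind the steepest descent step of \cite[Section 4.1]{LPY}. Condition (c) is a pointwise analogue of infinitesimal Hilbertianity \cite{Gig}.

\begin{theorem}[blind directions]\label{th:2}
Let $G$ be boundedly compact and $p$-uniformly convex, and let $U$ be open with $\gi(U)=U$. For $x\in U$ the following are equivalent:
\begin{enumerate}[(a)]
\item no direction at $x$ is blind;
\item $x$ is regular;
\item some neighborhood of $x$ has Hausdorff dimension less than $\rk(x)+1$.
\end{enumerate}
If $G$ is CAT$(\kappa)$ near $x$, these are also equivalent to
\begin{enumerate}
\item[(d)] $G$ is Lipschitz Riemannian near $x$.
\end{enumerate}
Moreover, with or without the curvature bound, if the smooth functions on $U$ separate points, then the regular points form an open dense subset of $U$.
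\end{theorem}

\begin{theorem}[convex objectives on periodic spaces]\label{th:3}
Let $G$ be boundedly compact and $p$-uniformly convex with $\gi(G)=G$, and let a group $\Gamma$ of isometries act cocompactly on $G$.
\begin{enumerate}[(i)]
\item If $G$ carries a smooth convex function with bounded sublevel sets, then every point of $G$ is regular.
\item If $G$ carries a smooth function $f$ with $\mu\le(f\circ\gamma)''\le L$ almost everywhere on every geodesic, for constants $0<\mu\le L$, then $G$ is isometric to a finite-dimensional normed space.
\item If $G$ is a Hadamard space and $\Gamma$ acts properly discontinuously, then there is an isometric splitting $G=Y\times M$ in which $M$ is a point or a Lipschitz Riemannian manifold, and every smooth convex function on $G$ depends only on the $M$ coordinate.
\end{enumerate}
\end{theorem}

In particular, a space as in (iii) that is not a nontrivial product is a manifold as soon as it carries one nonconstant smooth convex function.

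\section{Steepness of smooth functions}
\subsection{Basic properties}
For $f$ smooth near $x$, real or vector valued, integration gives the growth bound
\begin{equation}\label{eq:gb}
\bigl|f(\gamma(t))-f(y)-t\,Df(y)[\gamma]\bigr|\le\tfrac L2t^2
\end{equation}
for all $y$ near $x$, $\gamma\in G_y^\circ$ and small $t$. Hence, for real-valued $f$,
\begin{equation}\label{eq:slope}
\sup_{\gamma\in G_x^\circ}Df(x)[\gamma]=\limsup_{y\to x}\frac{f(y)-f(x)}{d(x,y)}.
\end{equation}
Also, $Df(\gamma(0))[\gamma]$ is a uniform limit of difference quotients, so it is continuous under uniform convergence of geodesics of a fixed length.

In the rest of this subsection we assume that \eqref{eq:sd} holds on the open set $U$, and we work inside $U$.

\begin{lemma}[continuity of steepness]\label{lm:cont}
If $f$ is smooth near $x$, then $|D|f$ is $1/2$-H\"older near $x$. The H\"older constant depends only on $L$ and on the Lipschitz constant $\Lambda$ of $f$.
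\end{lemma}
\begin{proof}
For $y$ near $x$ and small $r>0$ put $m_y(r):=f(y)-\min_{B_r(y)}f$. Every point of $B_{r'}(y')$ is within $d(y,y')+|r-r'|$ of $B_r(y)$. Hence $m_y(r)$ is $\Lambda$-Lipschitz in $r$ and $2\Lambda$-Lipschitz in $y$.

Let $z$ minimize $f$ on $B_r(y)$. Applying \eqref{eq:gb} at $y$ and at $z$ gives
\begin{equation}\label{eq:m}
m_y(r)\le r\min\{|D|f(y),|D|f(z)\}+\tfrac L2r^2 .
\end{equation}
Every $\eta\in G_z^\circ$ satisfies $\eta(s)\in B_{r+s}(y)$. So, by \eqref{eq:sd} at $z$, for almost every $r$
$$
m_y'(r)\ge|D|f(z)\ge\frac{m_y(r)}r-\frac L2r .
$$
Thus $m_y(r)/r+Lr/2$ is nondecreasing. By \eqref{eq:sd} at $y$, its limit as $r\searrow0$ is at least $|D|f(y)$. Together with \eqref{eq:m} this yields $\bigl||D|f(y)-m_y(r)/r\bigr|\le Lr/2$, and therefore
$$
\bigl||D|f(y)-|D|f(y')\bigr|\le Lr+2\Lambda\,d(y,y')/r .
$$
Take $r=d(y,y')^{1/2}$.
\end{proof}

For a smooth map $F$ into $\R^k$ define seminorms on $\R^k$ by
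$$
N_y^*(\xi):=|D|\langle\xi,F\rangle(y).
$$
By Lemma \ref{lm:cont} these are $1/2$-H\"older in $y$, uniformly for $|\xi|=1$. The seminorm $N_x^*$ is a norm exactly when the differentials of the components of $F$ are linearly independent at $x$. We then call $F$ {\em nondegenerate} at $x$. This is an open condition. The next lemma uses a standard minimization argument (compare \cite{Lyt06}).

\begin{lemma}[open mapping]\label{lm:open}
Let $F$ be smooth near the compact ball $B_r(y)$. Let $\|\cdot\|$ be a norm on $\R^k$, differentiable away from $0$, whose dual norm satisfies $\|\xi\|_*<N_z^*(\xi)$ for all $z\in B_r(y)$ and $\xi\ne0$. If $\|a-F(y)\|<r$, then $a=F(z)$ for some $z$ with $d(y,z)\le\|a-F(y)\|$.
\end{lemma}
\begin{proof}
Let $z$ minimize $\|F(\cdot)-a\|+d(y,\cdot)$ on $B_r(y)$. Comparison with $y$ gives $d(y,z)\le\|a-F(y)\|<r$. Suppose $F(z)\ne a$, and let $\xi$ be the gradient of the norm at $F(z)-a$. Then $\|\xi\|_*=1$, so \eqref{eq:sd} provides $\eta\in G_z^\circ$ with $\langle\xi,DF(z)[\eta]\rangle<-1$. The minimized function decreases along $\eta$, a contradiction.
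\end{proof}

If $F$ is nondegenerate at $x$, we may take $\|\cdot\|=K|\cdot|$ with $K$ large. This gives
\begin{equation}\label{eq:reg}
d\bigl(y,F^{-1}(a)\bigr)\le K|a-F(y)|\qquad\text{for $y$ near $x$ and $a$ near $F(x)$.}
\end{equation}
In particular $F$ is open near $x$. As $F$ is also Lipschitz, every neighborhood of $x$ has Hausdorff dimension at least $\rk(x)$.

\subsection{Points of the geodesic interior}\label{s:int}
In this subsection $G$ and $U$ are as in Theorem \ref{th:2}. Part (iii) of the next lemma adapts an idea of Berestovskii \cite{Ber}.

\begin{lemma}[consequences of extendability]\label{lm:int}
Let $B_{3\rho}(x)\subset U$.
\begin{enumerate}[(i)]
\item Every nontrivial geodesic of length at most $2\rho$ starting in $B_\rho(x)$ can be prolonged to length $2\rho$.
\item Identity \eqref{eq:sd} holds on $U$.
\item The ball $B_{\rho/2}(x)$ has finite Hausdorff dimension. Hence the rank is locally bounded on $U$.
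\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let the geodesic run from $y$ to $z$. In the compact set of points $w$ with $d(y,z)+d(z,w)=d(y,w)\le2\rho$, choose one farthest from $y$. Since $w\in\gi(U)$ and geodesics are unique, $d(y,w)=2\rho$.

(ii) Given a short $\gamma\in G_y^\circ$, prolong its reverse beyond $y$. This gives $\eta\in G_y^\circ$ with $Df(y)[\eta]=-Df(y)[\gamma]$.

(iii) Let $q_1,\dots,q_m$ be a $\rho/4$-net of $B_{3\rho}(x)$ and put $h_i:=d(\cdot,q_i)^p$. For distinct $y,z\in B_{\rho/2}(x)$, prolong the geodesic from $y$ to $z$ by length $\rho$, ending at $w$. Choose $i$ with $d(w,q_i)\le\rho/4$. By \eqref{eq:uc} the function $h_i$ is convex, so
$$
\frac{h_i(y)-h_i(z)}{d(y,z)}\ge\frac{h_i(z)-h_i(w)}\rho\ge\frac{(3\rho/4)^p-(\rho/4)^p}\rho .
$$
Thus $(h_1,\dots,h_m)$ is bi-Lipschitz on $B_{\rho/2}(x)$.
\end{proof}

By (i) we may use \eqref{eq:gb} with one fixed $t>0$ in all directions. This bounds the steepness in terms of $L$ and the oscillation of $f$. So in the present setting, continuity can replace local Lipschitz continuity in the definition of smoothness.

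\begin{lemma}[a blind direction adds a dimension]\label{lm:extra}
Let $F$ be a smooth map into $\R^k$, $k\ge0$, that is nondegenerate at $x\in U$, and let $\gamma\in G_x^\circ$ be blind. Then $(F,d(x,\cdot))$ maps every small neighborhood of $x$ onto a set with nonempty interior in $\R^{k+1}$.
\end{lemma}
\begin{proof}
Rescale $F$ so that $N_z^*(\xi)>3$ for $|\xi|=1$ and $z$ near $x$. Put $y:=\gamma(s)$ with $s>0$ small and $2Ls<1$. By \eqref{eq:gb}, $|F(y)-F(x)|\le Ls^2/2$. The derivative of $F$ at $z$ along the geodesic from $x$ to $z$ differs from $(F(z)-F(x))/d(x,z)$ by at most $Ld(x,z)/2$. So this derivative has norm less than $1$ for all $z$ in a small ball $B_r(y)$ with $r<s$.

For $(a,b)$ close to $(F(y),s)$, let $z$ minimize
$$
\Psi:=|F(\cdot)-a|+2\,|d(x,\cdot)-b|+d(y,\cdot)
$$
on $B_r(y)$. Then $d(y,z)\le\Psi(y)<r$. If $F(z)\ne a$, then by \eqref{eq:sd} the first term decreases in some direction at a rate greater than $3$, while the other two together are $3$-Lipschitz. Hence $F(z)=a$.

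If $d(x,z)\ne b$, move forward or backward along a prolongation of the geodesic from $x$ to $z$. The second term decreases at rate $2$, and the others increase at a total rate less than $2$. Hence $d(x,z)=b$.
\end{proof}

\section{Charts and the metric tensor}
\subsection{Smooth charts}
\begin{proposition}[existence of charts]\label{pr:chart}
Suppose that \eqref{eq:sd} holds near $x$ and that a neighborhood of $x$ has a smooth bi-Lipschitz embedding into a Euclidean space. Then $x$ is regular.
\end{proposition}
\begin{proof}
Choose such an embedding $F=(f_1,\dots,f_n)$ with $n$ minimal. If $F$ were degenerate at $x$, then after a rotation $|D|f_n(x)=0$. By Lemma \ref{lm:cont} and integration along geodesics, the Lipschitz constant of $f_n$ on $B_r(x)$ would tend to $0$ with $r$. Then $(f_1,\dots,f_{n-1})$ would be bi-Lipschitz near $x$, contrary to minimality. So $F$ is nondegenerate, and it is open near $x$ by \eqref{eq:reg}.
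\end{proof}

The midpoint comparison in the next proof is familiar from distance coordinates (compare \cite[Section 3]{KL}). An extrinsic relative of Propositions \ref{pr:chart} and \ref{pr:calc}, for sets of positive reach, is in \cite{Lyt05}.

\begin{proposition}[calculus in a chart]\label{pr:calc}
Identify the domain of a smooth chart with its image $\Omega\subset\R^n$.
\begin{enumerate}[(i)]
\item A function on an open subset of $\Omega$ is smooth if and only if it is locally $C^{1,1}$.
\item Identity \eqref{eq:sd} holds on $\Omega$.
\item The chart is nondegenerate, and $d$ is locally the length distance of the norms $N_a$ dual to $N_a^*$. For smooth $f$ we have $|D|f(a)=N_a^*(\nabla f(a))$, and locally uniformly
\begin{equation}\label{eq:dist}
d(a,b)=N_a(b-a)+O(|b-a|^2).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
All estimates are local. Smoothness of the chart means that geodesics are $C^{1,1}$ curves in $\Omega$ with $|\gamma''|\le C$. So the midpoint $m$ of a geodesic from $a$ to $b$ satisfies
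\begin{equation}\label{eq:mid}
\bigl|m-\tfrac{a+b}2\bigr|=O(|b-a|^2).
\end{equation}

(i) Functions of class $C^{1,1}$ are smooth by the chain rule. If $f$ is smooth, then $f(a)+f(b)-2f(m)=O(|b-a|^2)$. Since $f$ is Lipschitz, \eqref{eq:mid} allows us to replace $m$ by $(a+b)/2$. Thus $f$ is both semiconvex and semiconcave, hence $C^{1,1}$.

(ii) Apply \eqref{eq:mid} to the endpoints $a\pm h$. This gives $d(a,a+h)=d(a,a-h)+O(|h|^2)$. Also $f(a+h)-f(a)=f(a)-f(a-h)+O(|h|^2)$ by (i). So \eqref{eq:slope} takes the same value for $f$ and $-f$, which is \eqref{eq:sd}.

(iii) Nondegeneracy follows from \eqref{eq:slope}, because $\Omega$ is open and the chart is bi-Lipschitz. Fix $a$ and $\varepsilon>0$. For $y,z$ near $a$, integration along a geodesic gives $|\langle\xi,z-y\rangle|\le(1+\varepsilon)N_a^*(\xi)\,d(y,z)$ for all $\xi$. That is,
$$
N_a(z-y)\le(1+\varepsilon)\,d(y,z).
$$
Next choose a norm, differentiable away from $0$, with $(1+\varepsilon)N_a\le\|\cdot\|\le(1+2\varepsilon)N_a$. Lemma \ref{lm:open} and injectivity of the chart give $d(y,z)\le(1+2\varepsilon)N_a(z-y)$ for $y,z$ near $a$.

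Therefore $d(y,z)/N_a(z-y)\to1$ as distinct $y,z$ tend to $a$. It follows that every Lipschitz curve $\sigma$ has length $\int N_\sigma(\sigma')$, and that $N_\gamma(\gamma')=1$ along geodesics. For a geodesic $\gamma$ from $a$ to $b$ we have $b-a=d(a,b)\gamma'(0)+O(|b-a|^2)$, which proves \eqref{eq:dist}. The formula for the steepness follows from $Df(a)[\gamma]=\langle\nabla f(a),\gamma'(0)\rangle$.
\end{proof}

\subsection{Bounded acceleration and Lipschitz tensors}
For a $C^\infty$ tensor $g$, the geodesic equation bounds $\nabla g$ by the acceleration of geodesics. For a continuous tensor no such equation is available. We first use the constant speed of geodesics to obtain weak derivatives of $g$, and then use their minimality to bound these derivatives.

\begin{theorem}[bounded acceleration]\label{th:acc}
Let $g$ be a continuous Riemannian tensor on a domain $\Omega\subset\R^n$. Then $g$ is locally Lipschitz if and only if every point has a neighborhood and a constant $C$ such that all geodesics in that neighborhood have $C$-Lipschitz derivative.
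\end{theorem}
\begin{proof}
We work near a fixed point, and $C$ denotes constants that are uniform there.

The ``only if'' part is known \cite{LY}, and we include a proof for completeness. A geodesic $\gamma$ minimizes the energy $E(\gamma):=\int g_\gamma(\gamma',\gamma')$ among curves with the same parameter interval and endpoints. If $g$ is Lipschitz and $\psi$ is a test function, then
$$
0\le E(\gamma+s\psi)-E(\gamma)\le2s\int g_\gamma(\gamma',\psi')+C|s|\int|\psi|+O(s^2).
$$
Hence $\bigl|\int g_\gamma(\gamma',\psi')\bigr|\le C\int|\psi|$. So $g_\gamma(\gamma',\cdot)$ is $C$-Lipschitz, and so is $\gamma'$.

For the ``if'' part, note that the identity is a smooth chart. Thus \eqref{eq:dist} holds, with $N_a(v)^2=g_a(v,v)$ by continuity of $g$.

{\em Step 1: $g\in W^{1,q}_{\mathrm{loc}}$ for $1<q<\infty$.} Let $|v|=1$. Apply \eqref{eq:dist} to the points $a$ and $a+\ell v$, in both orders. This gives
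$$
|g_{a+\ell v}(v,v)-g_a(v,v)|\le C\ell,
$$
so the distribution $\partial_vg(v,v)$ is a bounded function. By polarization in $v$, the symmetrized derivative
$$
(Sg)_{ijk}:=\partial_ig_{jk}+\partial_jg_{ki}+\partial_kg_{ij}
$$
is bounded. The symbol $S(\xi)$ is injective on symmetric tensors for $\xi\ne0$, since a polynomial identity $\langle\xi,v\rangle h(v,v)\equiv0$ forces $h=0$. For compactly supported $C^\infty$ fields $h$, the derivative $\partial_jh$ is therefore obtained from $Sh$ by the Fourier multiplier $\xi_j(S(\xi)^*S(\xi))^{-1}S(\xi)^*$. This multiplier is $C^\infty$ away from $0$ and homogeneous of degree $0$. Mikhlin's theorem gives the Korn-type inequality $\|\nabla h\|_q\le C_q\|Sh\|_q$. Apply it to mollifications of $\chi g$, where $\chi$ is a cutoff function.

{\em Step 2: oscillation of $g$.} Fix $q>n$ and put
$$
\omega_r(a):=\frac1r\sup_{|b-a|\le r}|g_b-g_a|,\qquad M_B:=\Bigl(\frac1{|B|}\int_B|\nabla g|^q\Bigr)^{1/q},
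$$
where $B$ is a Euclidean ball. Morrey's inequality states that $\omega_r(a)\le CM_{B'}$, where $B'$ is the Euclidean ball of radius $r$ around $a$. By H\"older's inequality and Fubini's theorem, for each fixed $B$,
\begin{equation}\label{eq:osc}
\limsup_{r\to0,\ z\to0}\ \frac1{|B|}\int_B\omega_r(a+z)\,da\le CM_B .
\end{equation}

{\em Step 3: segments almost minimize energy.} Let $|v|=1$, let $\ell>0$ be small, and put $\sigma_a(t):=a+t\ell v$ for $t\in[0,1]$. Write a constant speed geodesic with the same endpoints as $\sigma_a+e$. Then $e(0)=e(1)=0$ and $|e''|\le C\ell^2$, so $|e|,|e'|\le C_0\ell^2$ for a uniform $C_0$. Dropping the nonnegative term $g(e',e')$ and using $\int_0^1e'=0$, we get
\begin{align*}
E(\sigma_a+e)-E(\sigma_a)
&\ge\ell^2\int_0^1(g_{\sigma_a+e}-g_{\sigma_a})(v,v)+2\ell\int_0^1(g_{\sigma_a+e}-g_a)(v,e')\\
&\ge-C\ell^4R_\ell(a),
\end{align*}
where
$$
R_\ell(a):=\int_0^1\omega_{C_0\ell^2}(a+t\ell v)\,dt+\omega_{2\ell}(a).
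$$
Let $w\in\R^n$ and $\varphi(t):=t(1-t)$. Since the geodesic minimizes energy,
\begin{equation}\label{eq:comp}
E(\sigma_a+\ell^2\varphi w)-E(\sigma_a)\ge-C\ell^4R_\ell(a)
\end{equation}
for small $\ell$. The constant $C$ does not depend on $w$, and the geodesic no longer appears.

{\em Step 4: averaging.} Average \eqref{eq:comp} over $a\in B$. The left side becomes the energy difference of the curves $t\ell v+\ell^2\varphi(t)w$ and $t\ell v$ for the tensor $\bar g_z:=|B|^{-1}\int_Bg_{a+z}\,da$. By Step 1 this tensor is $C^1$ near $z=0$. We have $\int\varphi'=0$, $\int\varphi=-\int t\varphi'=1/6$ and $\int(\varphi')^2=1/3$. A first-order expansion of $\bar g$ at $0$ shows that the difference equals
$$
\frac{\ell^4}3\Bigl(\bar g(w,w)-\partial_v\bar g(v,w)+\tfrac12\partial_w\bar g(v,v)\Bigr)\Big|_{z=0}+o(\ell^4).
$$
Divide by $\ell^4$, let $\ell\to0$ and use \eqref{eq:osc}. Then shrink $B$ to a Lebesgue point of both $\nabla g$ and $|\nabla g|^q$. At such a point, for all $|v|=1$ and all $w$,
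\begin{equation}\label{eq:chr}
\Theta(v,v,w)-g(w,w)\le C|\nabla g|,
\end{equation}
where
$$
\Theta(u,v,w):=\tfrac12\bigl(\partial_ug(v,w)+\partial_vg(u,w)-\partial_wg(u,v)\bigr).
$$
Maximizing \eqref{eq:chr} over $w$ gives $|\Theta(v,v,\cdot)|^2\le C|\nabla g|$. The form $\Theta$ is symmetric in its first two arguments, and $\partial_ug(v,w)=\Theta(u,v,w)+\Theta(u,w,v)$. Hence
$$
|\nabla g|^2\le C|\nabla g|\qquad\text{almost everywhere}.
$$
By Step 1, $|\nabla g|$ is finite almost everywhere. So $|\nabla g|\le C$, and $g$ is locally Lipschitz.
\end{proof}

\subsection{Proofs of the local results}
\begin{proof}[Proof of Theorem \ref{th:1}]
Part (i) follows from Propositions \ref{pr:chart} and \ref{pr:calc} and Lemma \ref{lm:cont}. Transition maps are $C^{1,1}$ by Proposition \ref{pr:calc}(i).

For (ii), assume (a)--(c) and work in a smooth chart. Condition (c), applied to linear functions, says that each $N_a^*$ satisfies the parallelogram law. So $N_a(v)^2=g_a(v,v)$ for a continuous Riemannian tensor $g$. Locally $d$ is the distance of $g$ and its geodesics have bounded acceleration. By Theorem \ref{th:acc}, $g$ is locally Lipschitz.

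Conversely, coordinates in which $g$ is Lipschitz form a smooth chart by Theorem \ref{th:acc}. This gives (a) and (b). By \eqref{eq:dist}, $N_a(v)^2=g_a(v,v)$, and (c) follows from $|D|f(a)=N_a^*(\nabla f(a))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
Identity \eqref{eq:sd} holds on $U$ by Lemma \ref{lm:int}. Fix $\rho$ with $B_{3\rho}(x)\subset U$.

(a)$\Rightarrow$(b). The geodesics of length $\rho$ starting at $x$ form a compact set, on which each differential is continuous. So finitely many smooth functions form a map $F$ with $|DF(x)[\gamma]|\ge2\varepsilon>0$ on this set. By the Arzel\`a--Ascoli theorem, $|DF(y)[\gamma]|\ge\varepsilon$ for all geodesics $\gamma$ of length $\rho$ starting at points $y$ near $x$. The geodesic between distinct $y,z$ near $x$ is an initial part of one of these, so
$$
|F(z)-F(y)|\ge\varepsilon\,d(y,z)-\tfrac L2d(y,z)^2 .
$$
Thus $F$ is bi-Lipschitz near $x$, and Proposition \ref{pr:chart} applies.

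(b)$\Rightarrow$(c). In a smooth chart into $\R^n$, rank and dimension both equal $n$.

(c)$\Rightarrow$(a). The rank is finite by Lemma \ref{lm:int}. Apply Lemma \ref{lm:extra} with $k=\rk(x)$, noting that $(F,d(x,\cdot))$ is Lipschitz near $x$.

(b)$\Leftrightarrow$(d). Theorem \ref{th:1} gives (d)$\Rightarrow$(b). Assume (b) and work in a chart. Apply \eqref{eq:uc} with $p=2$ and $t=1/2$ to $x_0=a+su$, $x_1=a+sv$ and $y=a$. As $s\to0$ we may let $c\to2$. By \eqref{eq:dist} and \eqref{eq:mid},
$$
N_a(u+v)^2+N_a(u-v)^2\le2N_a(u)^2+2N_a(v)^2 .
$$
Replacing $(u,v)$ by $(u+v,u-v)$ gives the reverse inequality. So $N_a$ and $N_a^*$ are Euclidean norms, and Theorem \ref{th:1}(ii) yields (d).

It remains to prove density, since the regular set is open by definition. Let $V\subset U$ be a nonempty open set on which the rank is bounded. Choose $x\in V$ of maximal rank $k$ and a smooth map $F$ into $\R^k$ that is nondegenerate at $x$. On a small ball $B$ around $x$, the norms $N_y^*$ are uniformly equivalent to $|\cdot|$. By maximality, the differentials of the components of $F$ span all differentials at each $y\in B$. So for each smooth $f$ on $U$ there is a constant $C_f$ with
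$$
|Df(y)[\gamma]|\le C_f\,|DF(y)[\gamma]|\qquad(y\in B,\ \gamma\in G_y^\circ).
$$

Let $y,z\in B$ with $F(y)=F(z)$ and $\delta:=d(y,z)>0$. For the geodesic $\gamma$ from $y$ to $z$, \eqref{eq:gb} gives $|DF(y)[\gamma]|\le L\delta/2$, and hence
\begin{equation}\label{eq:fib}
|f(z)-f(y)|\le C_f'\delta^2 .
\end{equation}
The midpoint $m$ of $\gamma$ satisfies $|F(m)-F(y)|\le L\delta^2/8$. If $y,z$ are close enough to $x$, independently of $f$, then \eqref{eq:reg} gives a point of the same fibre within $\delta/10$ of $m$. This point is within $3\delta/5$ of both $y$ and $z$.

Repeating the subdivision $j$ times joins $y$ to $z$ inside the fibre by $2^j$ steps of length at most $(3/5)^j\delta$. All the points stay within $3\delta/2$ of $\{y,z\}$. By \eqref{eq:fib}, $|f(z)-f(y)|\le C_f'(18/25)^j\delta^2$ for all $j$, so $f(y)=f(z)$. Since smooth functions separate points, $F$ is injective near $x$. Lemma \ref{lm:extra} then excludes blind directions at $x$, so $x$ is regular.
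\end{proof}

\section{Convex objectives on periodic spaces}
We now prove Theorem \ref{th:3}. By Lemma \ref{lm:int}, every nontrivial geodesic extends to a line. Let $\Ccal$ be the set of smooth convex functions on $G$. It is invariant under composition with isometries.

\begin{lemma}[monotone lines]\label{lm:line}
Let $\gamma$ be a geodesic ray with $(f\circ\gamma)'(0)=0$ for all $f\in\Ccal$. Then there are $\tau_j\in\Gamma$ such that a subsequence of the curves $t\mapsto\tau_j\gamma(j+t)$ converges to a line on which every $f\in\Ccal$ is nondecreasing.
\end{lemma}
\begin{proof}
By convexity, every member of $\Ccal$ is nondecreasing on $\gamma$. Choose $\tau_j$ so that the points $\tau_j\gamma(j)$ stay bounded, and apply the Arzel\`a--Ascoli theorem. For $f\in\Ccal$, each $f\circ\tau_j$ belongs to $\Ccal$, and monotonicity passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}(i) and (ii)]
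(i) A function with bounded sublevel sets cannot be nondecreasing on a line. By Lemma \ref{lm:line} there are no blind directions, and Theorem \ref{th:2} applies.

(ii) The function $f$ is coercive, so it has a minimizer $o$. Normalize $f(o)=0$. By \eqref{eq:sd}, $|D|f(o)=0$, and therefore
$$
\tfrac\mu2d(o,\cdot)^2\le f\le\tfrac L2d(o,\cdot)^2 .
$$
Since $f\ge0$ on whole lines, \eqref{eq:gb} gives $|D|f\le\sqrt{2Lf}\le L\,d(o,\cdot)$.

Let $x\ne y$. Prolong the geodesic from $y$ to $x$ by length $j$, ending at $w_j$. Choose $\tau_j\in\Gamma$ with $d(\tau_jw_j,o)\le R$, where $R$ is independent of $j$. The functions
$$
h_j:=\bigl(f\circ\tau_j-f(\tau_jx)\bigr)/j
$$
are uniformly Lipschitz on bounded sets, and their derivatives along geodesics are $L/j$-Lipschitz. So a subsequence converges to a function $h$ that is affine along geodesics. For $j>R$, convexity gives
$$
\frac{h_j(y)-h_j(x)}{d(x,y)}\ge\frac{f(\tau_jx)-f(\tau_jw_j)}{j^2}\ge\frac{\mu(j-R)^2-LR^2}{2j^2}.
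$$
Hence $h(y)>h(x)$.

By \cite[Theorem 1.1]{HL}, a geodesic space on which affine functions separate points is isometric to a convex subset of a strictly convex normed space. Here geodesics extend to lines, so this subset is an affine subspace. It is locally compact and therefore finite-dimensional.
\end{proof}

For part (iii) we use the following facts about a boundedly compact Hadamard space $G$ and its boundary at infinity $\partial G$, equipped with the angle metric. Let $P\subset G$ be closed and convex with $A:=\partial P\ne\emptyset$. The radius of $A$ is $\inf_{\xi\in A}\sup_{\eta\in A}\angle(\xi,\eta)$.
\begin{enumerate}[(F1)]
\item If $G$ has a cocompact group of isometries, then $\partial G$ is finite-dimensional \cite[Theorem C]{Kle}. If in addition $A$ has radius at most $\pi/2$, then some point of $A$ is fixed by all isometries that preserve $A$ \cite[Proposition 1.4]{BL}.
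\item If $A$ has radius greater than $\pi/2$, then there are minimal closed convex sets with boundary $A$. Their union is closed and convex. It splits as $Y\times M$, and the minimal sets are the fibres $Y\times\{m\}$ \cite[Proposition 3.6 and its proof]{CM}.
\item There is a splitting $G=H\times G'$, with $H$ Euclidean, such that every isometry with constant displacement acts by a translation on $H$ and trivially on $G'$ \cite[Theorem II.6.15]{BH}.
\end{enumerate}
Step 1 below is a known argument on fixed points at infinity (see \cite{AB,Rua}). Step 2 follows the proof of \cite[Corollary 3.8]{CM}.

\begin{proof}[Proof of Theorem \ref{th:3}(iii)]
Let $A$ be the set of $\xi\in\partial G$ such that every $f\in\Ccal$ is nonincreasing on every ray to $\xi$. This set is $\Gamma$-invariant. For $x\in G$ consider the closed convex set
$$
P(x):=\{y\in G\mid f(y)\le f(x)\text{ for all }f\in\Ccal\}.
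$$
We claim that $\partial P(x)=A$. Clearly $A\subset\partial P(x)$. Conversely, let a ray to $\xi$ lie in $P(x)$, and let $f\in\Ccal$ and $z\in G$. The closed convex set $\{f\le\max(f(x),f(z))\}$ contains that ray and $z$, so it contains the ray from $z$ to $\xi$. A convex function bounded above on a ray is nonincreasing. Thus $\xi\in A$.

In particular, the backward endpoint of any line produced by Lemma \ref{lm:line} lies in $A$. If $A=\emptyset$, there are no blind directions, and by Theorem \ref{th:2} we may take $M=G$. Assume from now on that $A\ne\emptyset$. We use twice that a bounded convex function on $G$ is constant, which holds because any two points lie on a line.

{\em Step 1: $\Gamma$ fixes no point of $A$.} Suppose that $\Gamma$ fixes the endpoint $\xi$ of a ray $\sigma$. Choose $\tau_j\in\Gamma$ with $\tau_j\sigma(j)$ bounded. Since the action is properly discontinuous and cocompact, $\Gamma$ has a finite generating set. For each generator $s$, the distances $d(s\sigma(j),\sigma(j))$ are bounded, so $\tau_js\tau_j^{-1}$ takes only finitely many values.

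Pass to a subsequence on which all these conjugates are constant, and let $i$ be its first index. Then $z_j:=\tau_j^{-1}\tau_i$ is central in $\Gamma$, and $z_jx\to\xi$ for every $x$. The displacement function of $z_j$ is continuous, convex and $\Gamma$-invariant, hence bounded, hence constant. By (F3), $\xi\in\partial H$. Some linear function of the $H$ coordinate then increases strictly along rays to $\xi$. It belongs to $\Ccal$, so $\xi\notin A$.

{\em Step 2: the splitting.} By Step 1 and (F1), $A$ has radius greater than $\pi/2$. The union in (F2) is $\Gamma$-invariant, so the distance to it is a bounded convex function and vanishes identically. Thus $G=Y\times M$ with $\partial Y=A$.

For $x$ in a fibre $Y\times\{m\}$, the intersection of that fibre with $P(x)$ is closed and convex and has boundary $A$. By minimality it is the whole fibre. As $x$ is arbitrary, every $f\in\Ccal$ is constant on every fibre.

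{\em Step 3: the factor $M$.} Suppose that $M$ is not a point. It is a boundedly compact Hadamard space. Moreover $\gi(M)=M$, since geodesics of $G$ project to constant speed geodesics of the factors.

Suppose that $M$ has a blind direction. Prolong it to a ray and place the ray in a slice $\{y\}\times M$. Members of $\Ccal$ restrict to smooth functions on the slice, so Lemma \ref{lm:line} applies. The group $\Gamma$ permutes the fibres. It therefore permutes the slices, because two points lie in a common slice exactly when they realize the distance between their fibres. So the limit line lies in a slice. Its backward endpoint then belongs to $A\cap\partial M=\partial Y\cap\partial M=\emptyset$, which is absurd. By Theorem \ref{th:2}, $M$ is a Lipschitz Riemannian manifold.
\end{proof}

\section{Examples}
\subsection{The role of the assumptions}
The three conditions of Theorem \ref{th:1} are independent. The tripod with infinite legs satisfies (b) and (c), since smooth functions are critical at its branch point $o$, but it fails (a). A closed half-line satisfies (a) and (c) but not (b). The plane with the $\ell^4$ norm satisfies (a) and (b) but not (c).

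On the same tripod, $d(o,\cdot)^2$ has second derivative $2$ along every geodesic. So cocompactness cannot be dropped from any part of Theorem \ref{th:3}. The product of a trivalent tree with $\R$ shows that both factors in Theorem \ref{th:3}(iii) can be nontrivial.

\subsection{Curvature and tangent cones do not decide}
The tripod might suggest that blind directions are caused by unbounded curvature or by singular tangent cones. The first is not sufficient and the second is not necessary. Both tensors below are locally uniform limits of complete $C^\infty$ tensors of nonpositive curvature on $\R^2$, obtained by smoothing a convex warping function. They therefore define Hadamard spaces, in which geodesics extend by \cite[Proposition II.5.12]{BH}.

\begin{example}[branching without blind directions]
Let $g=dx^2+(1+|x|)^2dy^2$. Each half-plane $\pm x\ge0$ is the universal cover of the complement of the open unit disc in the Euclidean plane. The axis $x=0$ is a geodesic, and geodesics branch off it tangentially at every point. So there is no lower curvature bound near the axis. Nevertheless $g$ is locally Lipschitz, so every $C^{1,1}$ function is smooth and no direction is blind.
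\end{example}

\begin{example}[a forced critical point with Euclidean tangent cone]
Let $0<\alpha<1$ and $g=dr^2+(r+r^{1+\alpha})^2d\theta^2$. In Cartesian coordinates $g$ is locally $\alpha$-H\"older, so all tangent cones are Euclidean. Yet every smooth function is critical at the origin $o$.

Indeed, rotations act transitively on the rays from $o$. If one smooth function were not critical there, no direction at $o$ would be blind. By Theorem \ref{th:2} the surface would then be Lipschitz Riemannian near $o$, and $B_r(o)$ would have area $\pi r^2+O(r^3)$. But its area is
$$
\pi r^2+\frac{2\pi}{2+\alpha}\,r^{2+\alpha}.
$$
So the Lipschitz condition in Theorems \ref{th:1} and \ref{th:2} cannot be replaced by any H\"older condition of exponent less than $1$.
\end{example}

When the norms $N_a$ are not Euclidean, our argument gives only $1/2$-H\"older dependence on the base point, because Step 1 of Theorem \ref{th:acc} uses that $g$ is quadratic in the velocity. We do not know whether this exponent can be improved for $p$-uniformly convex spaces.

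\end{document}
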